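# A rank barrier for explicit stationary methods for pseudomonotone variational inequalities on symmetric Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**MSC:** 47J25, 53C35, 65K15, 65L20

**Keywords:** Variational inequality problem; Inertial extragradient method; Pseudomonotone vector field; General linear method; Hadamard manifold

**Abstract.** We study explicit methods that store a fixed number of points and update them by a fixed list of field evaluations, exponential maps, inverse exponential maps, parallel transports and linear combinations. The coefficients are prescribed and converge, and the limiting method is zero-stable with a positive effective step size. Any number of inertial terms and extragradient corrections is allowed. Suppose that a Hadamard manifold contains a totally geodesic copy of $\mathbb R\times\mathbb H^2$, up to scale, as the positive definite matrices of order at least two do. We prove that every such method then fails to approach the unique zero of some smooth pseudomonotone field with arbitrarily small Lipschitz constant. In contrast, under pinched negative curvature the self-adaptive Tseng method with summable double inertia converges for uniformly continuous pseudomonotone fields, provided a solution exists and its parameter lies below a bound set by the pinching. Hence a symmetric Hadamard manifold admits a method of this class that solves all solvable unconstrained pseudomonotone problems with a given Lipschitz constant if and only if it is flat or has rank one.

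## 1. Introduction

Given a closed convex set $\mathbb D$ in a Hilbert space and an operator $\mathsf F$, the variational inequality problem (VIP) asks for $w\in\mathbb D$ with $\langle \mathsf Fw,y-w\rangle\ge0$ for all $y\in\mathbb D$. The standard explicit algorithms are the extragradient method of Korpelevich [2], the projection and contraction method of He [3], and the method of Tseng [4]:

$$
z_k=\mathrm{Proj}_{\mathbb D}(w_k-\lambda\mathsf Fw_k),\qquad w_{k+1}=z_k-\lambda(\mathsf Fz_k-\mathsf Fw_k).
$$

In finite dimensions, any fixed step size $\lambda<1/L$ makes them converge for every solvable $L$-Lipschitz pseudomonotone problem, from every starting point.

Németh [5] formulated the VIP on a Hadamard manifold $\mathcal B$: find $w\in\mathbb D$ such that

$$
\langle\mathsf Fw,\exp_w^{-1}y\rangle\ge0,\qquad\forall y\in\mathbb D. \tag{1.1}
$$

Li et al. [6] extended the proximal point algorithm to this setting, and much later work seeks explicit substitutes for it. In particular, Tan et al. [1] combined the methods of He and Tseng with two inertial steps and a self-adaptive step size. They state convergence on every Hadamard manifold for uniformly continuous pseudomonotone fields.

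Quantitative analyses have needed stronger restrictions. The step sizes of Zhang et al. [7], Hu et al. [8] and Wang et al. [9] depend on the curvature and shrink as the region containing the iterates grows. Cai et al. [10] obtained a curvature-independent step size under strong monotonicity. The methods of [11,12] avoid knowledge of the distance to a solution by solving implicit subproblems approximately. Oracle lower bounds [13,14] show that curvature slows convex minimization, but they do not prevent convergence.

This leaves a basic question. *Can some explicit method, with enough inertial terms and corrections and a sufficiently small fixed step, recover the Euclidean guarantee for pseudomonotone fields?* We answer it on all symmetric Hadamard manifolds, for the methods described in Algorithm 3.1 and Assumption 3.1.

- If $\mathcal B$ contains a totally geodesic copy of $\mathbb R\times\mathbb H^2$, up to scale, every such method fails on some smooth unconstrained pseudomonotone problem. The solution is unique, and the Lipschitz constant is as small as we please (Theorem 3.1).
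- On these manifolds both algorithms of [1] fail for every choice of their parameters (Theorem 4.1). Thus Theorems 3.1 and 3.2 of [1] do not hold as stated.
- If the sectional curvature lies in $[-K_1,-K_0]$ with $K_0>0$, the second algorithm of [1] converges for globally defined, uniformly continuous pseudomonotone fields whenever a solution exists and $\mu<(K_0/K_1)^{1/4}$ (Theorem 4.2). On a symmetric Hadamard manifold the answer to our question is therefore positive exactly in the flat and rank-one cases (Corollary 4.1).
- On $\mathbb R\times\mathbb H^2$, for small $\lambda L$, the radius of guaranteed convergence of Tseng's method over $L$-Lipschitz pseudomonotone fields has exact order $(\lambda L)^{-2}$ (Theorem 4.3).

We borrow the language of general linear methods from numerical analysis [15,16]. Lemma 3.1 is related to the classical fact that explicit methods are not algebraically stable. In Euclidean space that fact concerns unrestricted step sizes, whereas our obstruction persists for arbitrarily small ones. Stability of implicit integrators on manifolds is studied by Arnold et al. [17].

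Section 2 collects the geometric tools. Section 3 proves the nonconvergence theorem. Section 4 treats the algorithms of [1] and derives the rank dichotomy. Section 5 states what remains open.

## 2. Preliminaries

Throughout, $\mathcal B$ is a finite-dimensional Hadamard manifold, $\mathbb D\subseteq\mathcal B$ is nonempty, closed and convex, and $P_{q,p}:T_p\mathcal B\to T_q\mathcal B$ is parallel transport along the geodesic from $p$ to $q$. Standard comparison results can be found in [18].

**Definition 2.1.** A vector field $\mathsf F$ is called:

(i) *pseudomonotone*, if $\langle\mathsf Fp,\exp_p^{-1}q\rangle\ge0$ implies $\langle\mathsf Fq,\exp_q^{-1}p\rangle\le0$;

(ii) *$L$-Lipschitz*, if $\|P_{q,p}\mathsf Fp-\mathsf Fq\|\le Ld(p,q)$ for all $p,q$;

(iii) *uniformly continuous*, if $\|P_{q,p}\mathsf Fp-\mathsf Fq\|\to0$ uniformly as $d(p,q)\to0$.

For $\mathbb D=\mathcal B$, the solutions of (1.1) are the zeros of $\mathsf F$. Multiplying the metric by a constant preserves the exponential map, parallel transport, pseudomonotonicity and Lipschitz constants.

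**Lemma 2.1** ([18], [19, Lemma 5]). *For $z,q\in\mathcal B$ and $v\in T_z\mathcal B$,*

$$
d^2(\exp_zv,q)\ge d^2(z,q)-2\langle v,\exp_z^{-1}q\rangle+\|v\|^2 .
$$

*If the sectional curvature is at least $-1$, the reverse inequality holds with $\|v\|^2$ replaced by $(1+d(z,q))\|v\|^2$.*

The next lemma is the geodesic form of a standard test for pseudomonotonicity; compare [20].

**Lemma 2.2.** *Let $G$ be a smooth vector field with $\langle\nabla_vG,v\rangle>0$ for every nonzero tangent vector $v$ orthogonal to $G$. Then $G$ has at most one zero, and its product with any positive function is pseudomonotone.*

**Proof.** Along a nonconstant geodesic $\gamma$, the function $\langle G,\dot\gamma\rangle$ has positive derivative at each zero. It therefore has at most one zero, and once it is nonnegative it stays positive. Both conclusions follow. □

We write $X=\mathbb R\times\mathbb H^2$ in coordinates $(t,s,y)\in\mathbb R^3$ with metric

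$$
dt^2+\cosh^2y\,ds^2+dy^2 .
$$

The plane $\Pi=\{y=0\}$ is flat and totally geodesic. Let $o$ be the origin, and put $(t,s)=(r\cos\varphi,r\sin\varphi)$. The nonzero Christoffel symbols are $\Gamma^y_{ss}=-\sinh y\cosh y$ and $\Gamma^s_{sy}=\Gamma^s_{ys}=\tanh y$. For $v=(\dot t,\dot s,\dot y)$ we obtain

$$
\nabla dt=0,\qquad \nabla ds(v,v)=-2\tanh y\,\dot s\dot y,\qquad \nabla dy(v,v)=\sinh y\cosh y\,\dot s^2 . \tag{2.1}
$$

Consequently,

$$
\mathcal K:=e^s(dy-\sinh y\cosh y\,ds)\quad\text{satisfies}\quad\nabla\mathcal K(v,v)=0 . \tag{2.2}
$$

We say that $\mathcal B$ *contains* $X$ if, after a constant rescaling of its metric, it has a totally geodesic submanifold isometric to $X$.

**Lemma 2.3.** *A nonflat symmetric Hadamard manifold of rank at least two contains $X$. One of rank one has sectional curvature in $[-4K_0,-K_0]$ for some $K_0>0$.*

**Proof.** We use the structure theory in [21], where the rank-one spaces are classified. Their quarter pinching is standard. Write $\mathcal B=\mathbb R^j\times\mathcal B'$ with $\mathcal B'$ of noncompact type. A root vector of a restricted root $\alpha$ and its image under the Cartan involution generate a copy of $\mathfrak{sl}(2,\mathbb R)$, which gives a totally geodesic hyperbolic plane.

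If the rank is at least two, $\mathbb R^j\oplus\ker\alpha$ contains a nonzero vector. This vector is orthogonal to the plane and commutes with that subalgebra. Together with the plane it spans a Lie triple system, whose exponential image is the required product. □

In particular, the positive definite matrices of order at least two, with the affine-invariant metric, contain $X$.

**Lemma 2.4.** *Let $X$ be totally geodesic in $\mathcal B$. Let $\mathrm{pr}:\mathcal B\to X$ be the nearest point projection, $\varrho=d(\cdot,X)$, and $H(v)=\operatorname{Hess}(\varrho^2/2)(v,v)$. Then $H\ge0$, and $H(v)\ge d\varrho(v)^2$ off $X$. Near any compact subset of $X$,*

$$
\|\nabla d\,\mathrm{pr}(v,v)\|\le C\big(\varrho\sqrt{H(v)}\,\|v\|+\varrho^2\|v\|^2\big),\qquad \|v\|\le C\big(\|d\,\mathrm{pr}(v)\|+\sqrt{H(v)}\big).
$$

**Proof.** The first assertions follow from the convexity of $\varrho$. Take Fermi coordinates $(x^i,n^\alpha)$ about $X$, so that $\mathrm{pr}(x,n)=x$ and $\varrho=|n|$. Since $X$ is totally geodesic, $g_{ij}(x,n)=g_{ij}(x,0)+O(\varrho^2)$ and $g_{i\alpha}=O(\varrho)$, and $\Gamma^\alpha_{ij}$, $\Gamma^i_{j\alpha}$, $\Gamma^i_{\alpha\beta}$ vanish on $X$. It follows that $\Gamma^i_{jk}(x,n)-\Gamma^i_{jk}(x,0)=O(\varrho^2)$.

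Thus both $\nabla d\,\mathrm{pr}(v,v)$ and $H(v)-|\dot n|^2$ are $O(\varrho|\dot n|\|v\|+\varrho^2\|v\|^2)$. The second estimate gives $|\dot n|\le C(\sqrt{H(v)}+\varrho\|v\|)$, and the two inequalities follow. □

## 3. Main result

In this section $\mathbb D=\mathcal B$, so projection steps are trivial. We consider the following general iteration.

---

**Algorithm 3.1** (An explicit method)

**Initialization:** Choose $p_0\in\mathcal B$ and set $x_0=(p_0,\dots,p_0)\in\mathcal B^m$.

**Step 1:** Starting from the $m$ points of $x_k$, execute a fixed finite list of instructions of the forms

$$
v=\mathsf Fp,\qquad v=\exp_p^{-1}q,\qquad v=P_{q,p}v',\qquad v=c'v'+c''v'',\qquad q=\exp_pv .
$$

Each right-hand side uses only points and vectors already available. The scalars used in iteration $k$ form a vector $\mathbf c_k$.

**Step 2:** Let $x_{k+1}$ consist of $m$ designated available points. Increase $k$ by one and repeat.

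---

Suppose that the list evaluates $\mathsf F$ at $n$ points $z_1,\dots,z_n$, and call $g_i=-\mathsf Fz_i$ the *inputs*. In Euclidean space, one iteration acts on each coordinate as

$$
z=Ux+Ag,\qquad x^+=Vx+Bg. \tag{3.1}
$$

The matrices depend polynomially on the coefficients, and $A$ is strictly lower triangular. Translation invariance gives $U\mathbf 1=\mathbf 1$ and $V\mathbf 1=\mathbf 1$, where $\mathbf 1$ denotes a vector of ones.

**Assumption 3.1.**

(A1) The vectors $\mathbf c_k$ are prescribed and converge to a limit $\mathbf c$. Unless stated otherwise, (3.1) refers to this limit.

(A2) The method is *zero-stable*: $V^k\to\mathbf 1\ell^{\mathsf T}$ for some $\ell\in\mathbb R^m$.

(A3) The weights $\omega=B^{\mathsf T}\ell$ have positive sum $\bar\lambda=\sum_i\omega_i$, called the *effective step size*.

**Remark 3.1.** This class contains the constant-step extragradient, past extragradient and optimistic methods of [7–9]. It allows any fixed number of correction steps and any zero-stable multi-step inertia. Periodic coefficients are handled by grouping iterations.

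For constant coefficients, (A2) and (A3) are already necessary on the real line if all stored points are to converge to a common solution from arbitrary initial states. The field $\mathsf F=0$ forces (A2). A monotone field with a zero that equals a positive constant on a half-line forces (A3).

The counterexample will make the iterates travel around a large circle in $\Pi$ while oscillating slightly across $\Pi$. The oscillation follows the Killing form (2.2), which is why it is compatible with pseudomonotonicity. An explicit method converts a suitably timed oscillation into an outward drift. We first find such a timing for an arbitrary method.

### 3.1. Two lemmas on the real line

By (A2), $1$ is a simple eigenvalue of $V$ and the other eigenvalues lie in the open unit disc. Moreover,

$$
\ell^{\mathsf T}\mathbf 1=1,\qquad \ell^{\mathsf T}x^+=\ell^{\mathsf T}x+\sum_i\omega_ig_i . \tag{3.2}
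$$

Number the evaluations of a two-sided run of (3.1) consecutively by $j\in\mathbb Z$, and extend the weights $\omega_j$ periodically. Given $P\ge1$, a *block* consists of $P$ iterations beginning at a multiple of $P$. It has $N=nP$ evaluations.

Suppose that the inputs are $g_j=-e\,d_jz_j$, with $d_j$ being $N$-periodic. A block then multiplies the state by a matrix that equals $V^P$ at $e=0$. By (3.2) and first-order perturbation, its eigenvalue near $1$ is $1-e\sum_{j=1}^N\omega_jd_j+O(e^2)$. Hence

$$
\sum_{j=1}^N\omega_jd_j>0\ \Longrightarrow\ \text{this matrix has spectral radius below }1\text{ for small }e>0. \tag{3.3}
$$

**Definition 3.1.** A *pattern* consists of an integer $P\ge1$, a number $T>0$, smooth functions $\sigma,a$ on $\mathbb R$ with

$$
\sigma(\xi+T)=\sigma(\xi),\qquad a(\xi+T)=-a(\xi),\qquad |a|\le1,
$$

and a scalar solution $\bar x_k$ of (3.1) with inputs $g_j=\sigma(z_j)$ such that $\bar x_{k+P}=\bar x_k+T\mathbf 1$. Let $\sigma_j,a_j$ be the values of $\sigma,a$ at its evaluation points. By (3.2), $T=\sum_{j=1}^N\omega_j\sigma_j$.

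Since $-1$ is not an eigenvalue of $V^P$, for small $\nu\ge0$ the recursion (3.1) with inputs $g_j=\sigma_j(a_j-\nu z_j)$ has a unique solution satisfying $x_{k+P}=-x_k$. This solution depends continuously on $\nu$. Denote its evaluation points by $Y_j^\nu$, and put

$$
\Gamma(\nu)=-\sum_{j=1}^N\omega_j\sigma_ja_jY_j^\nu .
$$

The pattern is *pumping* if $\Gamma(0)>0$. It is *attracting* if the derivative at $\bar x_0$ of the block map with inputs $\sigma(z_j)$ has spectral radius below $1$.

Different evaluations may occur at the same point, where the field must take the same value. The maximality argument in the next proof deals with these coincidences.

**Lemma 3.1.** *Under Assumption 3.1, for every $\eta>0$ there is an attracting pumping pattern with $|\sigma-1|\le\eta$ and $|\sigma'|\le\eta$.*

**Proof.** Choose $0<\eta_1\le\min\{\eta,1\}/4$ with $\eta_1\sum_{i=1}^n|\omega_i|\le\bar\lambda/2$. Let $P$ be large. For each $N$-periodic input $g$, there is a unique solution of (3.1) with

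$$
\ell^{\mathsf T}x_0=0,\qquad x_{k+P}=x_k+T(g)\mathbf 1,\qquad T(g)=\sum_{j=1}^N\omega_jg_j .
$$

Its evaluation points $z_j(g)$ are linear in $g$.

Call $g$ *admissible* if $|g_j-1|<\eta_1$ for all $j$ and, for all $i,j\in\mathbb Z$,

$$
g_i=g_j\quad\text{or}\quad|g_i-g_j|<\eta_1|z_i(g)-z_j(g)| .
$$

The constant input $1$ is admissible. Choose an admissible $g$ that maximizes the number of distinct values of $z_j(g)$ modulo $T:=T(g)>0$.

There are at most $nP$ such values, and the weights in a block sum to $P\bar\lambda$. Hence there is $\xi_*$ for which

$$
J=\{j\in\mathbb Z:z_j(g)=\xi_*\}\quad\text{satisfies}\quad W:=\sum_{j\in J}\omega_j\ge\bar\lambda/n .
$$

Let $\iota$ be the indicator function of $J+N\mathbb Z$. For small $e$, the input $g+e\iota$ is admissible. Indeed, indices whose positions agree modulo $T$ have equal values of both $g$ and $\iota$. All other pairs satisfy the strict inequality, which persists by periodicity and continuity.

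Positions that are distinct modulo the period remain distinct under this perturbation. By maximality, coinciding positions cannot separate. Therefore

$$
z_j(\iota)\ \text{ is constant for } j\in J. \tag{3.4}
$$

The following constants are independent of $P$. By (A2) and $|g_j|\le2$, the evaluation points of iteration $k$ are within a bounded distance of $\ell^{\mathsf T}x_k$. This mean increases by at least $\bar\lambda/2$ per iteration. Thus $\max J-\min J$ is bounded.

Let $Z_j$ be the evaluation points of the solution that starts from the zero state and has the indicator of $J$ as its input. Since the method is explicit, $Z_j=0$ for $j\le\min J$. By (A2), there is $q\in(0,1)$ such that $Z_j=W+O(q^{\,j-\min J})$ for $j\ge\min J$. Define

$$
Z_j^{(i)}=Z_{j-iN}\quad(i\ge0),\qquad Z_j^{(i)}=Z_{j-iN}-W\quad(i<0).
$$

The sum $\sum_iZ_j^{(i)}$ belongs to a solution with input $\iota$ that advances by $W$ in each block. It therefore differs from $z_j(\iota)$ by a constant. On $J$ this sum equals $Z_j+O(q^P)$. By (3.4) and $Z_{\min J}=0$, we get $Z_j=O(q^P)$ on $J$.

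Similarly, $-W/2+\sum_i(-1)^iZ_j^{(i)}$ belongs to the antiperiodic solution whose input is $(-1)^i$ on $J+iN$ and zero elsewhere. On $J$ it equals $-W/2+O(q^P)$.

By admissibility, there is a smooth $T$-periodic $\sigma$ that equals $g_j$ near $z_j(g)$ and satisfies $|\sigma-1|,|\sigma'|\le2\eta_1$. Choose $a$ with $a(\xi_*)=1$ and with $a=0$ at every position not congruent to $\xi_*$ modulo $T$. Then

$$
\Gamma(0)=\sigma(\xi_*)^2\big(W^2/2+O(q^P)\big),
$$

which is positive for large $P$.

Finally, perturb $\sigma$ slightly near $\xi_*+T\mathbb Z$, keeping all the values $\sigma_j$ and making $\sigma'(\xi_*)=-e<0$. This does not change $\Gamma$. Since $W>0$, the pattern becomes attracting by (3.3). □

**Lemma 3.2.** *Under Assumption 3.1 there is $\eta_0>0$ with the following property. Take an attracting pattern with $|\sigma'|\le\eta_0$, and let $\delta>0$. There are an arbitrarily large $k_0\in P\mathbb N$ and numbers $\xi_0\in\mathbb R$, $\zeta>0$ such that the following holds for every $K$.*

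*Suppose that a scalar sequence starts at $\xi_0\mathbf 1$ and, for $k<K$, satisfies (3.1) with coefficients $\mathbf c_k$, inputs $\sigma(z_j)$ and additive errors at most $\zeta$. Then $\|x_k-\bar x_k\|\le\delta$ for $k_0\le k\le K$.*

**Proof.** First suppose that there are no additive errors. Choose a seminorm $[\cdot]$ with kernel $\mathbb R\mathbf 1$ and $[Vx]\le q[x]$, where $q<1$. Since $\mathbf c_k\to\mathbf c$ and the inputs are bounded, $[x_k]$ is bounded uniformly in $k$ and $\xi_0$. Replacing $\mathbf c_k$ by $\mathbf c$ thus causes an error that tends to zero uniformly in $\xi_0$.

The limiting one-step map differs from $V$ by a $C\eta_0$-Lipschitz map. Put $\Delta_k=x_k-\bar x_k$ and $f_k=[\Delta_k]-|\ell^{\mathsf T}\Delta_k|$. For small $\eta_0$,

$$
f_{k+1}\le(q+C\eta_0)[\Delta_k]-(1-C\eta_0)|\ell^{\mathsf T}\Delta_k|+o(1)\le\tfrac{1+q}2f_k+o(1).
$$

Also $f_0\le[\bar x_0]$. Hence $\limsup_k\sup_{\xi_0}f_k\le0$.

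For fixed $k_0$, the number $\ell^{\mathsf T}\Delta_{k_0}$ is continuous in $\xi_0$ and increases by $T$ when $\xi_0$ does. Choose $\xi_0$ at which it vanishes. Then $[\Delta_{k_0}]=f_{k_0}$, so $\Delta_{k_0}$ is as small as we please when $k_0$ is large.

In a suitable norm the limiting block map, followed by subtraction of $T\mathbf 1$, sends each small ball about $\bar x_0$ into a strictly smaller concentric ball. Such a ball remains invariant under small changes of the coefficients and small additive errors. Choose its radius small in terms of $\delta$, then $k_0$ large, and finally $\zeta$ small. Continuity controls the effect of the errors in the first $k_0$ iterations. □

### 3.2. The vector fields

Let $X$ be totally geodesic in $\mathcal B$. Fix a smooth $2\pi$-periodic function $\chi_1$ with values in $[0,1]$, equal to $0$ where $\sin\varphi\le1/2$ and to $1$ where $\sin\varphi\ge1/\sqrt2$. For $R,h>0$, put

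$$
\xi=\frac{R\varphi}h,\qquad \hat y=\frac yh,\qquad M=\chi_1(\varphi)e^{(r-R)\sin\varphi},\qquad \mathcal Z=\{p\in X:|r-R|\le1,\ |y|\le h\}.
$$

We only use values of $h$ with $\pi R/(hT)\in\mathbb N$, so that $2T$-periodic functions of $\xi$ are well defined. The parameter $h$ is always chosen last. From now on, $O(h^i)$ and $o(\cdot)$ refer to $h\to0$ with all other parameters fixed. We write $e_r,e_\varphi,e_s$ for the usual unit vectors in the $(t,s)$-plane.

**Lemma 3.3.** *Let $\sigma,a$ be smooth and $2T$-periodic, with $|a|\le1$ and $|\sigma-1|,|\sigma'|\le\eta\le1/2$. Let $0<\kappa\le1/4$. There is $\kappa'\in(0,\kappa)$, depending only on $\kappa$ and $\max|a'|$, with the following property.*

*If $0<\nu\le1$, $0<\varepsilon\le\kappa'\nu$ and $R\ge\varepsilon^{-2}$, there is a smooth increasing function $b\ge0$ with*

$$
b\le\kappa\varepsilon^2\ \text{ on }[0,R],\qquad \varepsilon^2/\kappa\le b\le2\varepsilon^2/\kappa\ \text{ on }[R+\tfrac14,R+1], \tag{3.5}
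$$

*such that for all small $h$ there is a smooth field $\mathsf F$ on $\mathcal B$ satisfying the following.*

(i) *$\mathsf F$ is pseudomonotone and $o$ is its only zero.*

(ii) *$\mathsf F$ is $C_*(\nu+\eta)$-Lipschitz, where $C_*$ is an absolute constant.*

(iii) *On $\mathcal Z$, the field is tangent to $X$, and it is tangent to $\Pi$ where $y=M=0$. On $\mathcal Z$ the $(t,s)$-component and the $y$-component of $-\mathsf F$ are*

$$
\sigma(\xi)\Big(\frac{hr}Re_\varphi-h^2b(r)e_r-\varepsilon h^2Ma(\xi)\hat y\,e_s\Big)+O(h^3),\qquad h\sigma(\xi)\big(\varepsilon Ma(\xi)-\nu\hat y\big). \tag{3.6}
$$

**Proof.** *Step 1: a one-form.* Pull back all functions and forms on $X$ by $\mathrm{pr}$. Choose cutoffs with values in $[0,1]$ and derivatives bounded by $2$ as follows. The function $\chi_0$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. The function $\chi_2$ equals $1$ on $[R/2+1,R+1]$ and vanishes outside $[R/2,R+2]$. Set

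$$
\chi=\chi_2(r)\chi_0(y/h)\chi_0(\varrho/h),\qquad S=\chi\,\chi_1(\varphi)a(\xi)e^{-R\sin\varphi}.
$$

The derivative $\chi_2'$ is supported in $I_1=[R/2,R/2+1]$ and $I_2=[R+1,R+2]$. Choose $b$ proportional to $r$ near zero, with $b'>0$ everywhere, satisfying (3.5), $b(R+2)\le3\varepsilon$, and

$$
b'\ge\frac{\kappa\varepsilon^2}8\min\{1,e^{r-R}\}\ \text{on }[R/2,R+1],\qquad b'\ge\frac{\kappa\varepsilon^2}8\ \text{on }I_1,\qquad b'\ge\varepsilon\ \text{on }I_2 . \tag{3.7}
$$

These requirements are compatible, because the lower bounds integrate to at most $\kappa\varepsilon^2/4$ on $[0,R]$, and $\varepsilon<\kappa$. Define

$$
\alpha=-\frac hR(t\,ds-s\,dt)+h^2b(r)\,dr+\nu(y\,dy+\varrho\,d\varrho)-\varepsilon hS\mathcal K .
$$

The function $\Lambda=d^2(\cdot,\Pi)+h^2d^2(\cdot,o)$ is smooth and proper, and its Hessian is at least $2h^2$. Put $D=\sqrt\Lambda/(Rh)$ and $\Omega=\{D\le3\}$. On $\Omega$ we have $r\le3R$ and $|y|,\varrho\le3Rh$. Since $R\ge16$, the support of $\chi$ lies in $\{D<2\}$ for small $h$.

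*Step 2: positivity on $\Omega$.* For a tangent vector $v$, let

$$
|v|_\parallel^2=b'\dot r^2+br\dot\varphi^2,\qquad |v|_\perp^2=\dot y^2+y^2\dot s^2+H(v).
$$

The first expression is a positive definite form in $(\dot t,\dot s)$, also at $r=0$, and is independent of $h$. By Lemma 2.4, $\|v\|=O(|v|_\parallel+|v|_\perp)$ on $\Omega$.

We compute $\nabla\alpha(v,v)$ from (2.1) and (2.2). In Euclidean coordinates, the first two terms of $\alpha$ contribute $h^2|v|_\parallel^2$. The term containing $\nu$ contributes at least $\nu|v|_\perp^2$, and the last term contributes $-\varepsilon h\,dS(v)\mathcal K(v)$.

The remaining contributions come from $\nabla ds$ in the first two terms and from $\nabla d\,\mathrm{pr}$. Every term of $\alpha$ is $O(h)$ on $\Omega$. By (2.1) and Lemma 2.4, these contributions are

$$
O\big(h^2|v|_\perp\|v\|+h^3\|v\|^2\big)=o(1)\big(|v|_\perp^2+h^2|v|_\parallel^2\big).
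$$

For small $h$ we therefore have

$$
\nabla\alpha(v,v)\ge\tfrac12h^2|v|_\parallel^2+\tfrac12\nu|v|_\perp^2-\varepsilon h\,|dS(v)\mathcal K(v)| . \tag{3.8}
$$

This is positive definite off the support of $S$.

On that support, put $E=e^{(r-R)\sin\varphi}$. There $\sin\varphi\ge1/2$, so $E^2\le e^4\min\{1,e^{r-R}\}$. Also $|\mathcal K(v)|\le2e^s|v|_\perp$. Let $C$ depend only on $\max|a'|$ for the rest of this step. Differentiating $S$ gives

$$
\varepsilon h\,|dS(v)\mathcal K(v)|\le C\varepsilon E|v|_\perp\big(h|\chi_2'||\dot r|+|v|_\perp+R|\dot\varphi|\big).
$$

Now suppose that $\alpha(v)=0$. Since $t\,ds-s\,dt=r^2d\varphi$, $r\ge R/2$ and $|y|,\varrho\le2h$, this equation implies

$$
R|\dot\varphi|\le4hb|\dot r|+C|v|_\perp .
$$

By Young's inequality,

$$
\varepsilon h\,|dS(v)\mathcal K(v)|\le\Big(C\varepsilon+\frac\nu8\Big)|v|_\perp^2+C\frac{\varepsilon^2}\nu E^2\big((\chi_2')^2+b^2\big)h^2\dot r^2 . \tag{3.9}
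$$

On $I_2$, the coefficient of $h^2\dot r^2$ is at most $C\kappa'\varepsilon$. On $I_1$ it is at most $C\kappa'\varepsilon^2$, because $e^{-R/2}\le2/R\le2\varepsilon^2$. Elsewhere it is at most $C\kappa'\varepsilon^2\min\{1,e^{r-R}\}$, because $b\le3\varepsilon$.

For small $\kappa'$, (3.7) shows that this coefficient is at most $b'/4$, and also $C\varepsilon\le\nu/8$. By (3.8) and (3.9), $\nabla\alpha(v,v)>0$ for all nonzero $v\in\ker\alpha$ on $\Omega$.

*Step 3: extension.* Choose a smooth convex nondecreasing function $\Phi$ such that $\Phi(\Lambda)=0$ for $D\le5/2$ and $2h^2\Phi'(\Lambda)>\|\nabla\alpha\|$ for $D\ge3$. Let $G$ be the vector field dual to $\alpha+d(\Phi\circ\Lambda)$. Its symmetrized derivative is positive definite for $D\ge2$. Thus $G$ satisfies the hypothesis of Lemma 2.2 everywhere, and $G(o)=0$.

*Step 4: rescaling.* Put

$$
\mathsf F=\psi(D)\,\big(1+(\sigma(\xi)-1)\chi\big)\,G .
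$$

Here $\psi$ is smooth, positive and nonincreasing, equals $1$ on $[0,2]$, and has $|\psi'|\le3$. On $[5/2,\infty)$ we make $\psi+|\psi'|$ so small that $\|\nabla\mathsf F\|\le\nu$ for $D\ge5/2$. Lemma 2.2 gives (i). On $\mathcal Z$, the field $\mathsf F$ is dual to $\sigma(\xi)\alpha$, which gives (iii).

It remains to bound $\nabla\mathsf F$ for $D\le5/2$. The constants in this paragraph are absolute. For small $\kappa'$ and $h$, we have $\|\nabla\alpha\|\le C\nu$ on $\Omega$. On the support of $\chi$ we have $\|\alpha\|\le Ch$, and the middle factor of $\mathsf F$ has gradient at most $C\eta/h$. On $\Omega$ we have $\|\alpha\|\le C(h+\nu Rh)$ and $\|d(\psi\circ D)\|\le C/(Rh)$. Since $1/R\le\nu$, these bounds prove (ii). □

### 3.3. Nonconvergence

In the next lemma, the coefficients actually used need not converge and may depend on the run. We lift $\varphi$ continuously along the iteration.

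**Lemma 3.4.** *Let $\mathbf c$ satisfy (A2) and (A3), and take a pumping pattern with $|\sigma-1|,|\sigma'|\le1/2$. There are $\kappa,\nu_0>0$ and $C_0\ge1$, determined by the limiting method, $P$ and the numbers $\sigma_j,a_j$, such that for each $0<\nu\le\nu_0$ there is $\delta>0$ with the following property.*

*Fix $0<\varepsilon\le\kappa'\nu$, $R=C_0\varepsilon^{-2}$, $\xi_0\in\mathbb R$, $k_0\in P\mathbb N$, and a bound for the coefficients. For small $h$, run Algorithm 3.1 with the field of Lemma 3.3, starting at the point of $\Pi$ with $r=R$ and $\xi=\xi_0$. Suppose that*

$$
\|\xi(x_k)-\bar x_k\|\le\delta,\qquad\|\mathbf c_k-\mathbf c\|\le\delta\qquad(k_0\le k<K). \tag{3.10}
$$

*Then the states $x_0,\dots,x_K$, and the evaluation points used to compute them, lie in $\mathcal Z$ and satisfy $|\hat y|\le C_0\varepsilon$. Their $\xi$-coordinates satisfy (3.1), with coefficients $\mathbf c_k$ and inputs $\sigma(\xi)$, up to errors $o(1)$. The required smallness of $h$ and these errors are uniform in $K$.*

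**Proof.** Write $\Gamma=\Gamma(0)$. Choose $\nu_0\le1$ so that, for $0<\nu\le\nu_0$:

- the antiperiodic solutions of Definition 3.1 are uniformly bounded;
- $\Gamma/2\le\Gamma(\nu)\le2\Gamma$;
- the block matrix $V_\nu$ for the inputs $-\nu\sigma_jz_j$ has spectral radius below $1$.

The last condition can be met by (3.3). Choose $\kappa\le1/4$ with $T\kappa\le\Gamma/1000$ and $T/\kappa\ge16\Gamma$.

Below, $C$ depends only on the data allowed for $C_0$. Constants $C'$ may also depend on $\nu,\sigma,a$, but not on $\varepsilon$ or $R$. We argue by induction over the evaluations. This is possible because the estimate for each point uses only earlier evaluations.

*Step 1: three scalar recursions.* Suppose that the current state has diameter $O(h)$, and that it and the evaluation points so far lie in $\mathcal Z$. All points computed in the iteration then lie in $X$, within $O(h)$ of the state. The Christoffel symbols there are $O(h)$, and all vectors are $O(h)$. Thus each instruction agrees with its Euclidean counterpart in the coordinates $(t,s,y)$ up to $O(h^3)$.

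Linearize $\xi$ and $r$ at one point of the state and use (3.6). Each coordinate below satisfies (3.1), with coefficients $\mathbf c_k$ and the indicated inputs and errors.

| Coordinate | Input | Error |
|---|---|---|
| $\xi$ | $\sigma(\xi)$ | $o(1)$ |
| $\hat y$ | $\sigma(\xi)(\varepsilon Ma(\xi)-\nu\hat y)$ | $o(1)$ |
| $r$ | $-h^2\sigma(\xi)(b(r)+\varepsilon Ma(\xi)\hat y\sin\varphi)$ | $O(h^2)$ |

For $k\ge k_0$, the last error is at most $Ch^2/R+o(h^2)$. Indeed, the radii in a state differ by $O(h^2)$, as Steps 2 and 4 show. By (3.10), the planar positions in one iteration are then within $Ch$ of each other, and $e_r$ turns by at most $Ch/R$ between them.

*Step 2: the first $k_0$ iterations.* These take place within $O(h)$ of the starting point, where $M=0$. All points remain in $\Pi\cap\mathcal Z$, and their radii are $R+O(h^2)$.

*Step 3: the normal coordinate.* Let $M_i$ be the value of $M$ at the first point of $x_{iP}$. During one block, $M$ changes by $o(1)$. Let $\mathbf Y^\nu$ be the initial state of the antiperiodic solution, and put

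$$
\mathbf e_i=\hat y(x_{iP})-(-1)^i\varepsilon M_i\mathbf Y^\nu .
$$

Step 1 and (3.10) give

$$
\|\mathbf e_{i+1}-V_\nu\mathbf e_i\|\le C'\delta(\|\mathbf e_i\|+\varepsilon)+o(1),\qquad \mathbf e_{k_0/P}=0 .
$$

Use a norm in which $V_\nu$ is a contraction. For small $\delta$ we get $\|\mathbf e_i\|\le C'\delta\varepsilon+o(1)$. At an evaluation with index $j$ in block $i$, it follows that

$$
|\hat y-\varepsilon M_iY_j^\nu|\le C'\delta\varepsilon+o(1). \tag{3.11}
$$

After decreasing $\delta$, all states and evaluation points satisfy $|\hat y|\le C\varepsilon$. We take $C_0\ge C$, and eventually decrease $\nu_0$ so that $C_0\nu_0<1$. Then $|y|<h$.

*Step 4: the radius.* The radial inputs are at most $C\varepsilon^2h^2$ in absolute value. By (A2) and (3.10), differences between radii in a state remain $O(h^2)$. After a number of blocks independent of $h$, they are at most $C\varepsilon^2h^2$. These initial blocks change the radii by only $O(h^2)$.

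Let $\bar r_i=\ell^{\mathsf T}r(x_{iP})$, and let $\varphi_i$ be the angle of the first point of $x_{iP}$. The actual block matrix fixes $\mathbf 1$ and differs from $V^P$ by at most $C\delta$. Combining (3.2), Step 1 and (3.11), we obtain for all later blocks

$$
\bar r_{i+1}-\bar r_i=h^2\big(\varepsilon^2\Gamma(\nu)M_i^2\sin\varphi_i-Tb(\bar r_i)+\mathcal E_i\big),\qquad |\mathcal E_i|\le\frac CR+C'\delta\varepsilon^2+o(1). \tag{3.12}
$$

Choose $C_0$ large, then $\delta$ small, and finally $h$ small, so that $|\mathcal E_i|\le3\Gamma\varepsilon^2/1000$. The choice of $\delta$ does not depend on $\varepsilon$.

We have $0\le M^2\sin\varphi\le e^2$ on $\mathcal Z$, and $2e^2<15$. By (3.5), the increment (3.12) is therefore negative whenever $\bar r_i\ge R+1/4$.

For the lower bound, divide the blocks into consecutive revolutions of $2\pi R/(hT)$ blocks each. During one revolution $\bar r$ varies by $O(h)$. By (3.10), a proportion $1/4+o(1)$ of its blocks have $\sin\varphi_i\ge1/\sqrt2$. On these blocks, $M_i^2\sin\varphi_i\ge e^{-2}/\sqrt2>1/11$.

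If a revolution starts with $\bar r\le R-1/4$, then $\bar r\le R$ throughout it. The average of its increments is at least

$$
h^2\varepsilon^2\Gamma\Big(\frac1{88}-\frac4{1000}-o(1)\Big)>0 .
$$

Hence $|\bar r_i-R|\le1/4+O(h)$ at all times. Every new point satisfies $|r-R|<1$, which completes the induction. □

**Theorem 3.1.** *Let the Hadamard manifold $\mathcal B$ contain $\mathbb R\times\mathbb H^2$, and let Algorithm 3.1 satisfy Assumption 3.1. For every $L>0$ there are a smooth, $L$-Lipschitz, pseudomonotone field $\mathsf F$ on $\mathcal B$ with a unique zero $o$, and a starting point, such that all iterates remain in a compact set not containing $o$. In particular, $\|\mathsf F\|$ is bounded away from zero along the iterates, and no cluster point solves (1.1) with $\mathbb D=\mathcal B$.*

**Proof.** Rescale the metric so that $X$ is totally geodesic in $\mathcal B$. Apply Lemma 3.1 with $\eta\le\min\{\eta_0,1/2,L/(2C_*)\}$. Choose $\nu\le\min\{\nu_0,L/(2C_*)\}$, and take $\delta$ from Lemma 3.4. Take $\xi_0,k_0,\zeta$ from Lemma 3.2, with $k_0$ so large that $\|\mathbf c_k-\mathbf c\|\le\delta$ for $k\ge k_0$. Set $\varepsilon=\kappa'\nu$ and $R=C_0\varepsilon^{-2}$. Finally, choose $h$ so small that Lemmas 3.3 and 3.4 apply and the errors in the $\xi$-recursion are at most $\zeta$.

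Condition (3.10) is vacuous for $K=k_0$. If it holds for $K$, Lemmas 3.4 and 3.2 show that it holds for $K+1$. Hence all iterates lie in $\mathcal Z$. □

**Remark 3.2.** The proof of Lemma 2.2 shows that these fields satisfy $\langle\mathsf Fp,\exp_p^{-1}o\rangle<0$ for $p\ne o$. Every trajectory of $\dot p=-\mathsf Fp$ therefore converges to $o$. The failure is caused by the discretization.

## 4. The double inertial algorithms and the rank dichotomy

We recall the two algorithms of [1]. Their parameters are $\lambda_1>0$, $\mu\in(0,1)$, $\tau\in(0,2)$, and summable nonnegative sequences $\beta_k,\delta_k,\theta_k$. Given $w_{k-1},w_k$, both compute

$$
v_k=\exp_{w_k}(-\beta_k\exp_{w_k}^{-1}w_{k-1}),\qquad u_k=\exp_{v_k}(-\delta_k\exp_{v_k}^{-1}w_{k-1}),
$$

and a point $z_k\in\mathbb D$ satisfying

$$
\langle\exp_{z_k}^{-1}u_k-\lambda_kP_{z_k,u_k}\mathsf Fu_k,\ \exp_{z_k}^{-1}y\rangle\le0,\qquad\forall y\in\mathbb D. \tag{4.1}
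$$

Put $e_k=\exp_{z_k}^{-1}u_k$ and $f_k=\lambda_k(P_{z_k,u_k}\mathsf Fu_k-\mathsf Fz_k)$. The step size is updated by

$$
\lambda_{k+1}=\min\{\mu\lambda_k\|e_k\|/\|f_k\|,\ \lambda_k+\theta_k\}, \tag{4.2}
$$

where the first entry is omitted if $f_k=0$.

**Algorithm 4.1** (Projection and contraction; [1, Algorithm 3.1]). Set

$$
w_{k+1}=\exp_{u_k}\big(-\tau\Psi_kP_{u_k,z_k}(e_k-f_k)\big),\qquad\Psi_k=\frac{\langle e_k,e_k-f_k\rangle}{\|e_k-f_k\|^2},
$$

with $\Psi_k=0$ if $e_k=f_k$.

**Algorithm 4.2** (Tseng; [1, Algorithm 3.2]). Set $w_{k+1}=\exp_{z_k}f_k$.

**Theorem 4.1.** *Let $\mathcal B$ contain $\mathbb R\times\mathbb H^2$, and let $\mathbb D=\mathcal B$. For either algorithm and every choice of its parameters, there are a smooth Lipschitz pseudomonotone field with a unique zero $o$, and initial points $w_0=w_1$, such that $\{w_k\}$ stays in a compact set not containing $o$.*

**Proof.** Put $\lambda=\lambda_1+\sum_k\theta_k$. We use fields with Lipschitz constant at most $\mu/\lambda$. Then (4.2) always gives $\lambda_{k+1}=\lambda_k+\theta_k$, so the step sizes are prescribed and converge to $\lambda$. Condition (4.1) becomes $z_k=\exp_{u_k}(-\lambda_k\mathsf Fu_k)$, and $e_k-f_k=\lambda_k\mathsf Fz_k$.

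Consider the limiting Euclidean scheme

$$
z=w-\lambda\mathsf Fw,\qquad w^+=w-\tau\lambda\mathsf Fz . \tag{4.3}
$$

With the previous iterate also stored, it satisfies (A2) and (A3), and its weights are $(0,\tau\lambda)$. Algorithm 4.2 has this limit with $\tau=1$, so Theorem 3.1 applies to it.

Algorithm 4.1 would have the limit (4.3) if $\Psi_k$ were $1$. We construct a pattern along which $\Psi_k$ stays close to $1$. Take $P>1/\tau$ and $T=P\tau\lambda$. At unit speed, the evaluation positions of (4.3) are $k\tau\lambda$ and $k\tau\lambda+\lambda$. Choose $\sigma$ close to $1$ in $C^1$, with value $1$ and the same small negative slope at all these positions. Let $a(\lambda)=1$, and let $a$ vanish at every position not congruent to $\lambda$ modulo $T$. In particular, $a(0)=0$.

In each block only one evaluation has both nonzero weight and nonzero $a$. In the first block, the antiperiodic solution moves from $-\tau\lambda/2$ to $\tau\lambda/2$, and its value at that evaluation is $-\tau\lambda/2$. Thus

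$$
\Gamma(0)=(\tau\lambda)^2/2>0 . \tag{4.4}
$$

By (3.3), the periodic orbit is attracting both for (4.3) and for the forward scheme $w^+=w-\tau\lambda\mathsf Fw$.

As long as the conclusions of Lemma 3.4 hold, (3.6) gives

$$
\Big|\Psi_k-\frac{\sigma(\xi(u_k))}{\sigma(\xi(z_k))}\Big|\le C\varepsilon+o(1).
$$

Therefore $\xi(w_{k+1})=\xi(u_k)+\tau\lambda_k\sigma(\xi(u_k))$, up to an error at most $C\varepsilon+o(1)$. This is the inertial forward scheme, which satisfies Assumption 3.1.

Fix a small $\nu$ and the corresponding $\delta$ of Lemma 3.4. Apply Lemma 3.2 to the forward scheme, with a tolerance much smaller than $\delta$ and with $k_0$ large. Then choose $\varepsilon$ and $h$ sufficiently small. For $k\ge k_0$, closeness to the periodic orbit makes both values of $\sigma$ above close to $1$, so the coefficient condition in (3.10) also holds. The points $u_k,z_k$ are computed before $\Psi_k$ is used, so the induction in Theorem 3.1 applies again. □

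**Remark 4.1.** The proofs in [1] assume that points taken from several comparison triangles satisfy the linear relations of the Euclidean algorithms; see Lemma 2.4, (3.8) and (3.31) there. These relations need not hold on a curved manifold. The next theorem recovers the second convergence statement of [1] under a pinching condition. Its proof does not require a positive lower bound for $\lambda_k$.

**Theorem 4.2.** *Suppose either that $\mathcal B$ is flat, or that its sectional curvature lies in $[-K_1,-K_0]$ with $K_0>0$ and $\mu<(K_0/K_1)^{1/4}$. Let $\mathsf F$ be uniformly continuous on $\mathcal B$ and pseudomonotone on $\mathbb D$, and suppose that (1.1) has a solution. Then (4.1) is always solvable, and every sequence generated by Algorithm 4.2 converges to a solution of (1.1).*

**Proof.** Fix $p\in\mathbb D$. The continuous field $G(z)=\lambda_kP_{z,u_k}\mathsf Fu_k-\exp_z^{-1}u_k$ satisfies

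$$
\langle G(z),\exp_z^{-1}p\rangle\le d(z,p)\big(\lambda_k\|\mathsf Fu_k\|+d(u_k,p)-d(z,p)\big).
$$

A continuous VIP on a nonempty compact convex set is solvable [5]. Apply this to $G$ on the intersection of $\mathbb D$ with a large closed ball about $p$. The displayed inequality places the solution inside the ball, so it solves (4.1).

Let $q$ solve (1.1). Pseudomonotonicity and (4.1) give

$$
\langle e_k-f_k,\exp_{z_k}^{-1}q\rangle\le0 . \tag{4.5}
$$

Choose $\mu'>\mu$ below $(K_0/K_1)^{1/4}$, or below $1$ in the flat case. Call $k$ *good* if $\|f_k\|\le\mu'\|e_k\|$, and *bad* otherwise.

*Good indices.* We claim that

$$
\Theta(u_k)-\Theta(w_{k+1})\ge\vartheta(\|e_k\|), \tag{4.6}
$$

where $\Theta$ is a continuous increasing function of $d(\cdot,q)$, and $\vartheta$ is increasing and positive on $(0,\infty)$. In the flat case this follows from (4.5), with $\Theta=d^2(\cdot,q)$ and $\vartheta(x)=(1-\mu'^2)x^2$.

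In the curved case, put $\rho_0=\sqrt{K_0}$, $\rho_1=(K_0K_1)^{1/4}$ and $\Theta=\cosh(\rho_0d(\cdot,q))$. Hessian comparison gives $\rho_0^2\Theta\le\Theta''\le\rho_1^2\Theta$ along unit-speed geodesics. Write

$$
\langle\nabla\Theta(z_k),f_k\rangle=\Theta(z_k)\,\varsigma,\qquad Q(x)=\cosh x+\varsigma\,\frac{\sinh x}x .
$$

Then $|\varsigma|\le\rho_1\|f_k\|$, and (4.5) gives $\langle\nabla\Theta(z_k),e_k\rangle\ge\Theta(z_k)\varsigma$. Integrating the two differential inequalities from $z_k$, we find

$$
\Theta(u_k)\ge\Theta(z_k)Q(\rho_0\|e_k\|),\qquad\Theta(w_{k+1})\le\Theta(z_k)Q(\rho_1\|f_k\|).
$$

For $x\ge|\varsigma|$,

$$
Q'(x)\ge\sinh x-\cosh x+\frac{\sinh x}x\ge1-e^{-x}.
$$

Since $\mu'\rho_1<\rho_0$ and $\Theta\ge1$, (4.6) holds with $\vartheta(x)=\int_{\mu'\rho_1x}^{\rho_0x}(1-e^{-t})\,dt$.

*Bad indices.* The inequality $0<\lambda_{k+1}\le\lambda_k+\theta_k$ implies that $\{\lambda_k\}$ has finite total variation. At a bad index, (4.2) gives $\lambda_{k+1}<(\mu/\mu')\lambda_k$. Hence $\sum_{k\text{ bad}}\lambda_k<\infty$.

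Subdividing geodesics, as in [22] and [1, Lemma 2.1], gives $\|P_{z,u}\mathsf Fu-\mathsf Fz\|\le1+Cd(u,z)$. At a bad index we thus have $\|f_k\|\le\lambda_k(1+C\|f_k\|/\mu')$. It follows that $\|f_k\|\le2\lambda_k$ for all but finitely many bad indices, and

$$
\sum_{k\text{ bad}}(\|e_k\|+\|f_k\|)<\infty . \tag{4.7}
$$

*Convergence.* By (4.6) and (4.7), $d(w_{k+1},q)\le d(u_k,q)+\epsilon_k$ for a summable nonnegative sequence $\epsilon_k$. Moreover, $d(u_k,w_k)=\gamma_kd(w_k,w_{k-1})$, where $\gamma_k=\beta_k+\delta_k+\beta_k\delta_k$ is summable. The numbers $D_k=\max_{i\le k}d(w_i,q)$ satisfy $D_{k+1}\le(1+2\gamma_k)D_k+\epsilon_k$, so they are bounded. Therefore $\sum_kd(u_k,w_k)<\infty$, and $d(w_k,q)$ converges for every solution $q$. Using (4.6) and (4.7) again gives $\|e_k\|\to0$.

If $\lim_k\lambda_k>0$, then $\|e_k\|/\lambda_k\to0$. Otherwise $\lambda_{k+1}<\lambda_k$ infinitely often. At these indices, (4.2) and uniform continuity give

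$$
\mu\|e_k\|/\lambda_k<\|P_{z_k,u_k}\mathsf Fu_k-\mathsf Fz_k\|\to0 .
$$

In either case, choose a subsequence along which $\|e_k\|/\lambda_k\to0$ and $w_k\to\bar q$. Along it $u_k,z_k\to\bar q$. Dividing (4.1) by $\lambda_k$ and passing to the limit shows that $\bar q$ solves (1.1). Since $d(w_k,\bar q)$ converges, its limit is zero. □

**Corollary 4.1.** *For a symmetric Hadamard manifold $\mathcal B$ and $L>0$, the following are equivalent.*

(i) *Some instance of Algorithm 3.1 satisfying Assumption 3.1 converges to a zero, from every starting point, for every $L$-Lipschitz pseudomonotone field on $\mathcal B$ that has a zero.*

(ii) *$\mathcal B$ is flat or has rank one.*

*When these hold, Tseng's method with any constant step $0<\lambda<1/(\sqrt2L)$ satisfies* (i).

**Proof.** Lemma 2.3 and Theorem 3.1 show that (i) implies (ii). Conversely, take $\beta_k=\delta_k=\theta_k=0$, $\lambda_1=\lambda$ and $\mu=\lambda L<1/\sqrt2$. Rule (4.2) keeps the step constant, and Lemma 2.3 and Theorem 4.2 apply. □

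Without constraints or inertia, Tseng's method with a constant step is the corrected extragradient method of [7]. Part (i) below is essentially the calculation of that paper. Part (ii) shows that, for pseudomonotone fields, the resulting restriction has the correct order.

**Theorem 4.3.** *Consider Tseng's method with $\mathbb D=\mathcal B$, no inertia and constant step $\lambda$, where $0<\lambda L\le1/4$.*

(i) *Let the sectional curvature be at least $-1$, and let $\mathsf F$ be $L$-Lipschitz and pseudomonotone. The method converges to a zero from every point within distance $(2\lambda L)^{-2}$ of a zero.*

(ii) *On $\mathbb R\times\mathbb H^2$ there are such a field with a unique zero, and a starting point within distance $C(\lambda L)^{-2}$ of it, for which the iterates stay away from that zero. The constant $C$ is absolute.*

**Proof.** (i) Let $q$ be a zero with $d(w_k,q)\le(2\lambda L)^{-2}$. Then $d(z_k,q)\le2d(w_k,q)$ and $\|f_k\|\le\lambda L\|e_k\|$. Lemma 2.1 and (4.5) yield

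$$
d^2(w_{k+1},q)\le d^2(w_k,q)-\big(1-(1+d(z_k,q))\lambda^2L^2\big)\|e_k\|^2\le d^2(w_k,q)-\tfrac7{16}\|e_k\|^2 .
$$

Thus $\{w_k\}$ is bounded and $\|\mathsf Fw_k\|=\|e_k\|/\lambda\to0$. Every cluster point is a zero. Applying the same inequality to one of them proves convergence.

(ii) Replacing $\mathsf F$ by $\lambda\mathsf F$, we may assume that $\lambda=1$. Use the pattern leading to (4.4), with $\tau=1$, $P=2$ and a fixed function $a$. The numbers $\sigma_j=1$ and $a_j$ do not depend on $L$, so $\kappa,\kappa',\nu_0,C_0$ are absolute constants. The proof of Theorem 3.1 then applies with $\eta=\nu=cL$ for a small absolute constant $c$. Its starting point is at distance $R=C_0(\kappa'cL)^{-2}$ from $o$. □

## 5. Conclusions

On a nonflat symmetric Hadamard manifold of rank at least two, no finite amount of inertia or extragradient correction gives a method satisfying Assumption 3.1 the Euclidean convergence guarantee for Lipschitz pseudomonotone fields. On flat and rank-one spaces Tseng's method has that guarantee, and its self-adaptive double inertial version with $\mu<1/\sqrt2$ needs only uniform continuity.

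Our counterexamples use the freedom that pseudomonotonicity allows in the direction of the field, so Theorem 3.1 makes no assertion about monotone fields. It also does not cover vanishing step sizes, permanent anchors, ergodic averages, or inner loops of unbounded length. Among methods whose coefficients depend on the run, we have treated only the two algorithms of [1]. Whether other adaptive rules can avoid the obstruction with boundedly many evaluations per iteration and nonvanishing steps is left open.
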